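# The Exponential Cost of Determinism in Maximizing Non-submodular Functions on the Integer Lattice with Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a monotone function on $\mathbf Z_+^n$ with submodularity ratio at least $\gamma$, under a cardinality constraint $k$, when function values are available up to relative error $\delta$. Fix $\gamma\in(0,1)$ and let $Cn^2/k\le\delta\le c/n^7$, for suitable constants $C,c$ depending on $\gamma$. In this range we determine the power of deterministic algorithms up to constant factors. For every $1\le L\le n$, an algorithm with $(en/L)^L$ queries has ratio $O((L/n)^{1-\gamma})$, and $(en/L)^{O(L)}$ queries attain ratio $\Omega((L/n)^{1-\gamma})$. Hence polynomially many queries give ratio $\Theta(n^{\gamma-1})$, and a constant ratio needs $2^{\Omega(n)}$ queries. In the same range, for fixed $\epsilon$ and large $n$, a randomized algorithm obtains $1-e^{-\gamma}-\epsilon$ with polynomially many queries. We also locate the precision at which this separation disappears. If $\delta$ is at most a small constant times $\epsilon\gamma/k$, and in particular if values are exact, a deterministic algorithm obtains $1-e^{-\gamma}-\epsilon$ with $\mathrm{poly}(n,1/\epsilon,\log k)$ queries, with no assumption on the diminishing-return ratio.

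**Keywords:** Non-submodular maximization · Integer lattice · Cardinality constraint · Deterministic algorithm · Query complexity

## 1 Introduction

Let $\chi_i$ be the $i$-th unit vector, and write $\Delta_if(x)=f(x+\chi_i)-f(x)$ for the marginal gains of a function $f$ on $\mathbf Z_+^n$. The function is *monotone* if these gains are non-negative, and *DR-submodular* if they never increase as $x$ grows. Objectives in feature selection and influence maximization often have the second property only approximately. The two usual measures of the approximation are the *diminishing-return (DR) ratio* $\gamma_d$ and the *submodularity ratio* $\gamma$ [7,15]. One always has $\gamma\ge\gamma_d$, and there are functions with $\gamma\ge1/2$ and $\gamma_d=0$ [8].

Given a box $B\in\mathbf Z_+^n$, a positive integer $k$ and a monotone $f$ with $f(0)=0$, we consider the problem

$$\max\ f(x)\qquad\text{s.t.}\quad \|x\|_1\le k,\quad x\le B,\quad x\in\mathbf Z^n_+. \tag{1}$$

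The greedy algorithm has ratio $1-e^{-\gamma}$ [7,15], and polynomially many queries cannot beat this by a constant, even for set functions [10]. On the lattice, however, its $nk$ queries are exponential in the length of the input. The offline algorithm of Kuhnle et al. [15] and the streaming algorithm of Liu, Chen, Wang and Wu [16] avoid this cost by adding many copies of an element at once, using a deterministic binary search. Their ratios are $1-e^{-\gamma_d\gamma}-\epsilon$ and $1-2^{-\gamma_d}-\epsilon$, and both vanish with $\gamma_d$.

Can a deterministic polynomial algorithm do without the DR ratio? The answer depends on how accurately $f$ is evaluated. A *$\delta$-oracle* for $f$ is a function $\tilde f$ with $|\tilde f(x)-f(x)|\le\delta f(x)$ for all $x$. An algorithm has ratio $\alpha$ if its output satisfies $f(x)\ge\alpha\, OPT$ for every $f$ of submodularity ratio at least $\gamma$ and every $\delta$-oracle for $f$. For a randomized algorithm we take the expected value of $f(x)$.

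**Our Contribution.** Fix $\gamma\in(0,1)$ and $\epsilon>0$. In the table, $1\le L\le n$ is any integer, and the constants depend only on $\gamma$ and $\epsilon$.

| Oracle error | Algorithm | Queries | Ratio | Theorem |
|---|---|---|---|---|
| $\delta\le c/k$ | deterministic | $\mathrm{poly}(n,\log k)$ | $\ge1-e^{-\gamma}-\epsilon$ | 1 |
| $\delta\le c/n^7$ | deterministic | $(en/L)^{O(L)}$ | $\Omega((L/n)^{1-\gamma})$ | 2 |
| $\delta\le c/n^2$ | randomized | $\mathrm{poly}(n)$ | $\ge1-e^{-\gamma}-\epsilon$ | 3 |
| $\delta\ge Cn^2/k$ | every deterministic | $\le(en/L)^{L}$ | $O((L/n)^{1-\gamma})$ | 4 |

The main result is the lower bound in the last row, which the second row matches. For example, take $\gamma=0.99$, $k=2^n$ and $\delta=2^{-n/2}$. A randomized algorithm comes within $\epsilon$ of the optimal ratio with polynomially many queries, whereas a deterministic algorithm needs $2^{\Omega(n)}$ queries for any constant ratio. The errors need not be adversarial: when $\delta\ge Cn^{2/(1-\gamma)}/k$, the bound holds for an oracle that simply truncates $f$.

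Some error is necessary for such a bound. The first row, which includes exact oracles, removes the DR ratio from the guarantee of [15] and is optimal up to $\epsilon$. It also shows that the condition $\delta\ge Cn^2/k$ is tight up to a factor $O(n^2)$.

No such separation occurs for a constant DR ratio (Remark 1). In particular it is absent at $\gamma=1$, where $f$ is DR-submodular, although it is present for every $\gamma<1$.

### 1.1 Additional Related Work

**Integer Lattice.** Soma and Yoshida [20] obtained $1-1/e-\epsilon$ for DR-submodular functions in (1) by combining thresholds with binary search. Ene and Nguyen [9] reduced DR-submodular functions to submodular set functions. Kuhnle et al. [15] extended the binary search to non-submodular functions and called its output a *pivot*. Our basic subroutine is an $n$-dimensional analogue of their pivot.

**Non-submodular Functions.** The submodularity ratio is due to Das and Kempe [7]. Elenberg et al. [8] showed that it does not suffice for a constant ratio in one pass with sublinear memory under an adversarial order, while the DR ratio does [16]. Our lower bound separates the two ratios with no restriction on memory or passes.

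**Inexact Oracles.** Horel and Singer [12] showed that, for submodular set functions, greedy tolerates relative errors of order $1/k$, and that errors $n^{-1/2+\Omega(1)}$ rule out a constant ratio with polynomially many queries. Qian et al. [19] analyzed noisy greedy under the submodularity ratio. Random smoothing, which we use for Theorem 3, appears in [6,11]. The errors in our lower bound can be exponentially small, and then they do not hinder randomized algorithms.

**Randomization.** Several central randomized algorithms for submodular maximization have been derandomized with essentially no loss [3,4]. Exponential gaps are known elsewhere, for example for computing volumes [2] and for finding stationary points of nonsmooth functions. For the latter problem, Kornowski [14] recently proved an exponential bound, strengthening Jordan et al. [13]. We know of no earlier exponential gap for problem (1). Our lower bound follows the classical resisting-oracle scheme [17]. Its new ingredient is the function constructed in Lemma 7.

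Section 2 contains definitions and two subroutines. Section 3 treats accurate oracles, Sect. 4 treats coarse oracles, and Sect. 5 proves the lower bound.

## 2 Preliminaries

**Notations.** We assume $n\ge2$. For $a\in\mathbf Z_+^n$, let $[a]=\{x\in\mathbf Z_+^n:x\le a\}$. We write $|x|=\|x\|_1$, $x\wedge y$ for the coordinate-wise minimum, $\mathbf 1$ for the all-ones vector, and $x^+,x^-\ge0$ for the positive and negative parts of $x$. The vector $x_I$ agrees with $x$ on $I$ and is zero elsewhere. Algorithms know $n,k,B,\gamma$ and $\delta$. They may query any point of the box, and only queries are counted.

**Definition 1 ([7,15]).** *A monotone function $f$ has submodularity ratio at least $\gamma$ if, for all $x$ and $d\ge0$ with $x$ and $x+d$ in its domain,*

$$\gamma\,\big(f(x+d)-f(x)\big)\le\sum_{i:\,d_i>0} d_i\,\Delta_if(x). \tag{2}$$

*It has DR ratio at least $\gamma_d$ if $\gamma_d\Delta_if(y)\le\Delta_if(x)$ whenever $x\le y$ and both sides are defined.*

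**Normalization.** A *normalized instance* is a monotone function $g:\mathbf Z_+^n\to[0,1]$ that satisfies (2) and has $g(y)=1$ for some unknown $y$ with $|y|=k$. It comes with an oracle $\tilde g$ such that $|\tilde g-g|\le\delta$ and $\tilde g(0)=g(0)=0$. Taking $d=y$ in (2) gives

$$\sum_i y_i\,\Delta_ig(z)\ge\gamma\,(1-g(z))\qquad\text{for all }z\in\mathbf Z_+^n. \tag{3}$$

A greedy step guided by $\tilde g$ therefore gains at least $\gamma(1-g(z))/k-2\delta$. After $k$ steps and $nk$ queries, greedy reaches a point $x$ with

$$g(x)\ge1-e^{-\gamma}-2\delta k. \tag{4}$$

**Lemma 1.** *Suppose that an algorithm makes $Q\ge1$ queries and returns $x$ with $|x|\le k$ and $\mathbf E\,g(x)\ge\alpha$ on every normalized instance. For $\epsilon,\delta\le1/2$, problem (1) then has an algorithm with ratio $(1-\epsilon)(1-2\delta)\alpha$ and $O(Q\epsilon^{-1}\log(n/\gamma))$ queries. It is deterministic if the given algorithm is.*

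*Proof.* Extend $f$ to $\mathbf Z_+^n$ by $f(x)=f(x\wedge B)$. Applying (2) to $x\wedge B\le(x+d)\wedge B$ shows that the extension satisfies (2).

For $0<V\le OPT$, put $g=\min\{f/V,1\}$ and $\tilde g=\min\{\tilde f/V,1\}$. If $f(x+\chi_i)\ge V$ for some $i$ with $d_i\ge1$, then $\Delta_ig(x)=1-g(x)$, which gives (2) for $g$. Otherwise the cap does not change the right side of (2) and can only lower the left side. Also $|\tilde g-g|\le\delta$, so this instance is normalized.

It remains to guess $V$. Let $W=f(k\mathbf 1)\ge OPT$. By (2) with $d=k\mathbf 1$, every $z$ has a marginal gain of at least $\gamma(W-f(z))/(nk)$. Thus $OPT\ge(1-e^{-\gamma/n})W\ge\gamma W/(2n)$. Unless $W=0$, one query therefore yields $O(\epsilon^{-1}\log(n/\gamma))$ guesses, one of which lies in $[(1-\epsilon)OPT,OPT]$.

Run the algorithm for each guess, abandoning any run that exceeds $Q$ queries. Among the outputs with $|x|\le k$, return the point $x\wedge B$ of largest oracle value. This selection loses a factor of at most $(1-\delta)/(1+\delta)\ge1-2\delta$. ∎

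**MultiPivot.** Suppose that a monotone function gains little between the corners of a box. We want one point of the box at which every permitted move gains little. We find it by local search against a soft maximum, a potential familiar from packing algorithms [1,21].

**Algorithm 1.** MultiPivot$(\tilde G,a,\mathcal D,\Gamma,\epsilon)$

1. Let $\eta=\epsilon^{-1}\ln n$, $\theta=\Gamma/(1-2\epsilon)$ and $\Phi(u)=\eta^{-1}\ln\sum_i e^{\eta u_i/a_i}$. Set $u\leftarrow0$.
2. While some $d\in\mathcal D$ has $\tilde G(u+d)-\tilde G(u)>\theta\,(\Phi(u+d)-\Phi(u))$, set $u\leftarrow u+d$.
3. Return $u$ and the probability vector $p$ with $p_i\propto e^{\eta u_i/a_i}$.

**Lemma 2.** *Let $0<\epsilon\le1/8$, let $a$ have positive integer entries, and let $\mathcal D$ be a set of non-zero vectors $d\in\mathbf Z^n_+$ with $d\le(\epsilon^2/\ln n)\,a$. Let $G$ be monotone on $[a]$ with $|\tilde G-G|\le\delta$, and let $\Gamma>0$ satisfy $\Gamma\ge\tilde G(a)-\tilde G(0)+2\delta$. Then Algorithm 1 queries only points of $[a]$ and terminates. For every $d\in\mathcal D$, its output satisfies $u+d\le a$ and*

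$$G(u+d)-G(u)\le2\delta+(1+4\epsilon)\,\Gamma\sum_ip_id_i/a_i .$$

*Proof.* We have $\Phi(0)=\epsilon$ and $\Phi(u)\ge\max_iu_i/a_i$. If the current point satisfies $u\le a$, then summing over the moves made so far gives

$$\theta(\Phi(u)-\epsilon)\le\tilde G(u)-\tilde G(0)\le\tilde G(a)+2\delta-\tilde G(0)\le\Gamma .$$

Thus $u\le(1-\epsilon)a$. Every $d\in\mathcal D$ is at most $\epsilon a$, so $u+d\le a$. By induction the search stays in $[a]$, and hence it stops.

Since $\eta d_i/a_i\le\epsilon$,

$$\Phi(u+d)-\Phi(u)\le\eta^{-1}\sum_ip_i\big(e^{\eta d_i/a_i}-1\big)\le(1+\epsilon)\sum_ip_id_i/a_i .$$

The stopping rule and the inequality $(1+\epsilon)/(1-2\epsilon)\le1+4\epsilon$ finish the proof. ∎

**Reweighting.** Put $q=y/k$. For probability vectors $w>0$ and $p$, let

$$S(w,p)=\sum_iq_ip_i/w_i .$$

Call $p$ a *cut* for $w$ if $S(w,p)\ge1+4\epsilon$. A *test* is a procedure that takes a probability vector $w\ge(\epsilon/n)\mathbf 1$ and returns either a solution or a cut for $w$. We move $w$ towards each cut, using a form of the soft-Bayes update [18].

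**Algorithm 2.** Reweight

1. Set $w\leftarrow\mathbf 1/n$ and $\mu=\epsilon^2/n$.
2. Run the test on $w$. If it returns a solution, return that solution.
3. Otherwise set $w\leftarrow(1-\mu)w+\mu\big((1-\epsilon)p+\epsilon\mathbf 1/n\big)$ and go to step 2.

**Lemma 3.** *For $0<\epsilon\le1/8$, Algorithm 2 returns a solution after at most $1+2\epsilon^{-3}n\ln n$ tests.*

*Proof.* The update preserves $w\ge(\epsilon/n)\mathbf 1$, so $\mu p_i/w_i\le\epsilon$. It multiplies $w_i$ by at least $(1-\mu)(1+\mu(1-\epsilon)p_i/w_i)$. We have $\ln(1-\mu)\ge-(1+\epsilon)\mu$, and $\ln(1+t)\ge(1-\epsilon/2)t$ on $[0,\epsilon]$. Each cut therefore raises $\sum_iq_i\ln w_i$ by at least

$$\mu\big[(1-\epsilon/2)(1-\epsilon)(1+4\epsilon)-(1+\epsilon)\big]\ge\mu\,(3\epsilon/2-6\epsilon^2)\ge\mu\epsilon/2 .$$

This sum starts at $-\ln n$ and is never positive. ∎

## 3 Deterministic Algorithm with an Accurate Oracle

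Consider a normalized instance with $\epsilon\le1/20$ and $\delta\le\epsilon\gamma/(6k)$. Let $m=\lceil2\epsilon^{-3}n\ln n\rceil$. If $k<m/\epsilon$, greedy makes polynomially many queries and (4) applies. So assume $k\ge m/\epsilon$, and set

$$T=\lfloor k/m\rfloor,\qquad\kappa=(1-13\epsilon)\gamma m/k,\qquad\tau_t=1-(1-\kappa)^t .$$

**Overview of Algorithm.** We compare $g$ along the ray in direction $w$ with the curve $\tau_t$, which is slightly below the curve that greedy guarantees. If the ray ends below the curve, binary search finds a short segment on which it crosses. In the small box spanned by that segment, MultiPivot finds a point where the marginal gains are low in direction $w$. By (3) they are high in direction $y$, and this gives a cut.

**Algorithm 3.** FineTest$(w)$

1. Set $a_i=\lfloor mw_i\rfloor$ for all $i$. If $\tilde g(Ta)\ge\tau_T$, return the solution $Ta$.
2. By binary search, find $0\le t<T$ with $\tilde g(ta)\ge\tau_t$ and $\tilde g((t+1)a)<\tau_{t+1}$.
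3. Run MultiPivot for $G(u)=g(ta+u)$ on $[a]$, with $\mathcal D=\{\chi_1,\dots,\chi_n\}$ and $\Gamma=\tau_{t+1}-\tau_t+2\delta$. Return $p$.

**Lemma 4.** *Algorithm 3 makes $O(nm+\log k)$ queries. It returns a cut or a solution $x$ with $|x|\le k$ and $g(x)\ge1-e^{-\gamma}-15\epsilon$.*

*Proof.* We have $|Ta|\le k$ and $\kappa T\ge(1-14\epsilon)\gamma$. A solution returned in step 1 thus has value at least $1-e^{-(1-14\epsilon)\gamma}-\delta\ge1-e^{-\gamma}-15\epsilon$.

Otherwise step 2 succeeds, because $\tilde g(0)=\tau_0$. Since $a_i\ge(1-\epsilon)mw_i\ge\epsilon^{-2}\ln n$, Lemma 2 applies, and MultiPivot makes at most $|a|\le m$ moves.

Let $z=ta+u$ and $r=1-\tau_t$. From $\kappa\le\epsilon$ and $\kappa T\le1-\kappa$ we get $r\ge e^{-\kappa T/(1-\kappa)}\ge1/3$. It follows that

$$2\delta k\le\epsilon\gamma r,\qquad\Gamma k/m\le(1-12\epsilon)\gamma r,\qquad1-g(z)\ge(1-\kappa)r-\delta\ge(1-2\epsilon)r .$$

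Now (3) and Lemma 2 give

$$(1-2\epsilon)\gamma r\le2\delta k+(1+4\epsilon)\Gamma\sum_i\frac{y_ip_i}{a_i}\le\epsilon\gamma r+\frac{(1+4\epsilon)(1-12\epsilon)}{1-\epsilon}\,\gamma r\,S(w,p).$$

Hence $S(w,p)\ge\frac{1-4\epsilon}{(1+4\epsilon)(1-12\epsilon)}\ge1+4\epsilon$. The last step uses $\frac{1-4\epsilon}{(1+4\epsilon)^2}\ge(1-4\epsilon)^3\ge1-12\epsilon$. ∎

**Theorem 1.** *There is an absolute constant $c>0$ such that, for $\gamma,\epsilon\in(0,1]$ and $0\le\delta\le c\epsilon\gamma/k$, problem (1) has a deterministic algorithm with*

- *ratio $1-e^{-\gamma}-\epsilon$, and*
- *$\mathrm{poly}(n,1/\epsilon)\cdot\log(2k)$ queries.*

*Proof.* We may assume $\gamma\ge\epsilon$, since otherwise the claimed ratio is negative. Apply Lemmas 1, 3 and 4, or (4) when $k$ is small, with $\epsilon/20$ in place of $\epsilon$. ∎

## 4 Algorithms with a Coarse Oracle

We now allow $\delta$ to be inverse polynomial in $n$, however large $k$ is. The oracle may then be unable to see a single marginal gain.

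*Remark 1.* Under the DR ratio this causes no difficulty. Summing over $h$ consecutive unit steps shows that $x\mapsto f((hx)\wedge B)$ also has DR ratio at least $\gamma_d$. Greedy with steps of size $h=\max\{1,\lfloor\epsilon k/n\rfloor\}$ therefore has ratio $1-e^{-\gamma_d}-O(\epsilon)$ for $\delta\le\epsilon^2/n$. The submodularity ratio is not inherited by coarser lattices in this way.

What survives at large scales is a Hölder inequality with exponent $\gamma$. For a normalized instance and $x\in\mathbf R_+^n$, let $F(x)=\mathbf E\,g(Z_x)$, where $Z_x$ has independent Poisson coordinates with means $x_i$. Poisson processes are used similarly in [5]. The function $F$ appears only in the analysis.

**Lemma 5.** *The function $F$ is monotone and continuously differentiable, and $\langle\nabla F(x),y\rangle\ge\gamma(1-F(x))$. If $v\ge0$, $\rho\ge1$ and $x-\rho v\ge0$, then*

$$F(x)-F(x-v)\le\rho^{-\gamma}\big(F(x)-F(x-\rho v)\big). \tag{5}$$

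*Proof.* Since $g$ is bounded, termwise differentiation gives $\partial_iF(x)=\mathbf E\,\Delta_ig(Z_x)\ge0$. The first inequality is then the expectation of (3).

The vector $Z_{x+d}$ is distributed as the sum of independent vectors $Z_x$ and $Z_d$. So the expectation of (2) gives $\langle\nabla F(x),d\rangle\ge\gamma(F(x+d)-F(x))$ for all real $d\ge0$. For $\omega(t)=F(x)-F(x-tv)$, this implies $t\omega'(t)\ge\gamma\omega(t)$. Thus $\omega(t)/t^\gamma$ is non-decreasing, which proves (5). ∎

**Overview of Algorithm.** If the point suggested by $w$ has low value, we run MultiPivot downwards from it, with moves on at most $L$ coordinates together with a small move on all coordinates. Inequality (5) converts the resulting bounds into bounds on the gradient of $F$, at a loss of order $(n/L)^{1-\gamma}$.

Fix $1\le L\le n$, take $\epsilon=1/8$, and set

$$\rho=\lceil n/L\rceil,\quad N=\lceil256\rho\ln n\rceil,\quad\alpha=\frac{\gamma\rho^{\gamma-1}}{6000},\quad\delta_0=\frac{\alpha}{N},\quad k_0=\frac{32n^2N^2}{\delta_0}.$$

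The test also receives the vector $\nu$ with $\nu_i=\lfloor Lq_i\rfloor$, which we later find by enumeration.

**Algorithm 4.** CoarseTest$(w,\nu)$

1. Set $b_i=\lfloor k(w_i+\nu_i/L)/(2N)\rfloor$ and $x=Nb$. If $\tilde g(x)\ge\alpha$, return the solution $x$.
2. Run MultiPivot for $G(u)=-g(x-u)$ on $[x]$, with $\Gamma=2\alpha$ and $\mathcal D=\{3b+\rho b_I:|I|\le L\}$. Return $p$.

**Lemma 6.** *If $k\ge k_0$ and $\delta\le\delta_0$, Algorithm 4 makes $O(N(en/L)^L)$ queries. It returns a cut or a solution $x$ with $|x|\le k$ and $g(x)\ge\alpha/2$.*

*Proof.* The claims about step 1 follow from $|\nu|\le L$ and $\delta_0\le\alpha/2$. In step 2, every move is at most $4\rho b\le x/(64\ln n)$, so Lemma 2 applies. Each move adds at least $3b$, so there are at most $N/3$ moves, and $|\mathcal D|\le(en/L)^L$.

Put $z=x-u$ and $p(I)=\sum_{i\in I}p_i$. For $|I|\le L$, Lemma 2 gives $z-3b-\rho b_I\ge0$ and

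$$g(z)-g(z-3b-\rho b_I)\le2\delta_0+3\alpha\,(3+\rho\,p(I))/N .$$

Since $k\ge k_0$, we have $b_i\ge k(w_i+\nu_i/L)/(4N)\ge nN/\delta_0$. For $0\le v\le x$, Chebyshev's inequality shows that $v-b\le Z_v\le v+b$ except with probability $\sum_iN/b_i\le\delta_0$. Hence $F(z-b)\le g(z)+\delta_0$ and $F(z-2b-\rho b_I)\ge g(z-3b-\rho b_I)-\delta_0$. We conclude that

$$F(z-b)\le\tfrac12,\qquad F(z-b)-F(z-2b-\rho b_I)\le\frac{\alpha}{N}\big(13+3\rho\,p(I)\big). \tag{6}$$

Next we decompose $y$. Let $r_i=y_i/b_i$, so that $r_i\le4Nq_i/(w_i+\nu_i/L)$. From $w_i\ge1/(8n)$ and $q_i\le(\nu_i+1)/L$ we obtain

$$r_i\le4Nq_i/w_i,\qquad\sum_ir_i\le32Nn,\qquad\max_ir_i\le32N\rho .$$

Classify the support of $y$ by rounding each $r_i$ up to an integer power of two. Split each class into groups of size $L$ and at most one smaller group. Call the groups $I_j$, and let $c_j$ be the power of two belonging to $I_j$. Then

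$$\sum_jc_j\le\frac2L\sum_ir_i+4\max_ir_i\le192N\rho,\qquad\sum_jc_j\,p(I_j)\le2\sum_ir_ip_i\le8N\,S(w,p). \tag{7}$$

Let $v^j=y_{I_j}/c_j$. Then $v^j\le b_{I_j}$ and $y=\sum_jc_jv^j$. Take independent $U_j$ uniform on $[0,1]$, and set $X=z-b-\sum_jU_jv^j$ and $X^j=X+U_jv^j$. These points lie between $z-2b$ and $z-b$. Integrating over $U_j$ and then using (5), monotonicity and (6), we get

$$\mathbf E\langle\nabla F(X),v^j\rangle=\mathbf E\big[F(X^j)-F(X^j-v^j)\big]\le\rho^{-\gamma}\frac\alpha N\big(13+3\rho\,p(I_j)\big).$$

Multiply by $c_j$ and sum over $j$. By Lemma 5, (6) and (7),

$$\gamma/2\le\mathbf E\langle\nabla F(X),y\rangle\le\alpha\rho^{1-\gamma}\big(2496+24\,S(w,p)\big).$$

As $\alpha\rho^{1-\gamma}=\gamma/6000$, this gives $S(w,p)\ge21$, so $p$ is a cut. ∎

**Theorem 2.** *There is an absolute constant $c>0$ such that, for fixed $\gamma\in(0,1]$, every $1\le L\le n$, every $k$ and $\delta\le c\gamma^2/n^7$, problem (1) has a deterministic algorithm with*

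- *ratio $c\gamma\,(L/n)^{1-\gamma}$, and*
- *$(en/L)^{O(L)}$ queries, independently of $k$ and $B$.*

*Proof.* By Lemma 1 it suffices to treat normalized instances. We have $k_0=O(\gamma^{-1}n^6\log^3n)$, so for small $c$ the hypothesis gives $\delta\le\gamma/(8k_0)\le\delta_0$. If $k<k_0$, greedy makes at most $nk_0$ queries and obtains $\gamma/4$ by (4).

Otherwise, try every $\nu\in\mathbf Z_+^n$ with $|\nu|\le L$. There are $\binom{n+L}{L}\le(2en/L)^L$ such vectors. For each, run Algorithm 2 with Algorithm 4 as its test, for the number of rounds given in Lemma 3. Any solution returned is feasible and has value at least $\alpha/2$, and the correct $\nu$ returns one. Polynomial factors in the query count are absorbed because $(en/L)^L\ge en$. ∎

For comparison, a randomized algorithm can estimate a smoothed version of $g$ by sampling and run greedy on it.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $\gamma,\epsilon\in(0,1]$, every $k$ and $\delta\le c\epsilon^3/n^2$, problem (1) has a randomized algorithm with ratio $1-e^{-\gamma}-\epsilon$ and $\mathrm{poly}(n,1/\epsilon)$ queries.*

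*Proof.* Assume $\gamma\ge\epsilon$, consider a normalized instance, and let $h=\lfloor\epsilon^2k/(3n^2)\rfloor$. If $h=0$, use (4). Otherwise $k/h\le6n^2/\epsilon^2$. Let $H=h\lceil n/\epsilon\rceil$, let $U$ be uniform on $\{0,\dots,H-1\}^n$, and put $\bar g(z)=\mathbf E\,g(z+U)$.

The cube $\mathcal I=\{h,\dots,H-1\}^n$ contains $U$ with probability at least $1-\epsilon$. It lies in the support of $U+j\chi_i$ for every $0\le j<h$. Since marginal gains are non-negative,

$$\bar g(z+h\chi_i)-\bar g(z)\ge h\,\mathbf E\big[\Delta_ig(z+U)\,\mathbb 1_{U\in\mathcal I}\big].$$

By (3), some $i$ makes the left side at least $(\gamma h/k)(1-\epsilon-\bar g(z))$.

Starting from $0$, take $\lfloor(k-nH)/h\rfloor\ge(1-\epsilon)k/h$ greedy steps of size $h$ on $\bar g$. By Hoeffding's inequality and the bound on $\delta$, polynomially many samples estimate all required values within $\epsilon h/k$, with probability at least $1-\epsilon$. In that event the final point satisfies $\bar g(z)\ge1-e^{-\gamma}-4\epsilon$. Return $z+U$ for a fresh $U$. This point is feasible and has expected value at least $1-e^{-\gamma}-5\epsilon$. Apply Lemma 1 and rescale $\epsilon$. ∎

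## 5 The Lower Bound for Deterministic Algorithms

Fix $\gamma\in(0,1)$. All constants in this section depend only on $\gamma$.

**Overview of Construction.** We answer every query using only its norm. After the algorithm stops, we choose a hidden set $O$ of about $n(L/n)^{1-\gamma}$ coordinates. We then build a function that nearly agrees with all the answers but is large when the budget is spread over $O$. It is a minimum of pieces, one centered at each query. Each piece must rise quickly when most coordinates in $O$ increase, but fall slowly when a few of them decrease. We work on $\mathbf R^n$ first and pass to the lattice at the end.

Call a monotone Lipschitz function $h:\mathbf R^n\to\mathbf R$ *$\gamma$-concave* if, for all $x$ and all $d\ge0$,

$$D_dh(x):=\liminf_{t\downarrow0}\frac{h(x)-h(x-td)}{t}\ \ge\ \gamma\,\big(h(x+d)-h(x)\big). \tag{8}$$

This class is closed under translations, positive multiples and sums. If $h\le P$ everywhere and $h(x)=P(x)$, then (8) for $P$ at $x$ implies (8) for $h$ at $x$. In particular, the class is closed under finite minima.

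Set

$$\beta=\frac{\gamma}{2-\gamma},\qquad A=\frac2{1-\gamma},\qquad K=\frac{4}{\beta\gamma(1-\gamma)^2}.$$

For vectors in $\mathbf R^s$, let $\operatorname{avg}_i$ denote $\frac1s\sum_i$, and put $M_\gamma(v)=(\operatorname{avg}_i|v_i|^\gamma)^{1/\gamma}$. We need one auxiliary function for positive coordinates and one for negative coordinates.

**Positive Coordinates.** Let $\varphi(t)=\min\{t,t^\beta\}$. For non-zero $a\in\mathbf R_+^s$, let $\lambda(a)$ be the unique $\lambda>0$ with $\operatorname{avg}_i\varphi(a_i/\lambda)=1$, and put $\lambda(0)=0$. The function $\lambda$ is monotone and positively homogeneous. It is also superadditive, and hence concave, because $\varphi$ is concave and $(a+a')/(\lambda(a)+\lambda(a'))$ is a convex combination of $a/\lambda(a)$ and $a'/\lambda(a')$.

For $a,t\in\mathbf R^s_+$ and $\lambda'=\lambda(a+t)$ we have

$$\beta\,(\lambda'-\lambda(a))\le\operatorname{avg}_i\min\{t_i,\ (\lambda')^{1-\beta}t_i^\beta\}. \tag{9}$$

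Indeed, $\varphi$ is subadditive and $\varphi(cr)\le c^\beta\varphi(r)$ for $c\in[0,1]$. So if $\lambda'>0$, then $1\le(\lambda(a)/\lambda')^\beta+\operatorname{avg}_i\varphi(t_i/\lambda')$. Inequality (9) follows from $1-c^\beta\ge\beta(1-c)$. In particular, $\lambda$ is $(1/\beta)$-Lipschitz in the maximum norm.

**Negative Coordinates.** Define

$$\Lambda(r)=\begin{cases}r,&0\le r\le1,\\(2-\gamma)r^\gamma-(1-\gamma)r^{\gamma/2},&r>1,\end{cases}\qquad\quad\xi(r)=\begin{cases}0,&0\le r\le1,\\r^{\gamma/2},&r>1.\end{cases}$$

Write $\Lambda'$ for the right derivative. We have $\Lambda'(1)=\gamma(3-\gamma)/2\in[\gamma,1]$. For $r>1$ we have $\Lambda'(r)\ge\gamma r^{\gamma-1}$ and $\Lambda''(r)<0$. Thus $\Lambda$ is increasing and concave, and $\varphi(r)\le\Lambda(r)\le2r^\gamma$. For $r,t,\ell,u\ge0$ and $\sigma>0$,

$$\Lambda(r)\le\frac{r\Lambda'(r)}\gamma-\frac{1-\gamma}2\,\xi(r), \tag{10}$$

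$$\min\{t,\ \ell^{1-\beta}t^\beta\}\le\frac{\Lambda'(r)\,t}\gamma+\ell\,\xi(r), \tag{11}$$

$$\frac{\partial^+}{\partial\sigma}\big[\sigma\Lambda(u/\sigma)\big]\ge\frac{1-\gamma}2\,\xi(u/\sigma). \tag{12}$$

These are immediate when the argument of $\xi$ is at most $1$. For $r>1$, (10) is an equality. Inequality (11) follows from the weighted AM–GM inequality and the identity $\ell^{1-\beta}t^\beta=(r^{\gamma-1}t)^\beta(\ell r^{\gamma/2})^{1-\beta}$. The left side of (12) equals $(1-\gamma)(2-\gamma)(r^\gamma-r^{\gamma/2}/2)$ at $r=u/\sigma>1$.

**Lemma 7.** *For every $s$ there is a $\gamma$-concave function $R:\mathbf R^s\to\mathbf R$ that is $O(1)$-Lipschitz in the maximum norm, has $R(0)=0$, and satisfies*

$$R(w)\ge\lambda(w^+)-(2K)^{1/\gamma}M_\gamma(w^-)\qquad\text{for all }w. \tag{13}$$

*Proof.* Define

$$P_\sigma(w)=A\lambda(w^+)+\max\{\sigma,\lambda(w^+)\}-K\sigma\operatorname{avg}_i\Lambda(w_i^-/\sigma),\qquad R(w)=\inf_{\sigma>0}P_\sigma(w).$$

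With $m=(2K)^{1/\gamma}M_\gamma(w^-)$, we have

$$P_\sigma(w)\ge\lambda(w^+)+\sigma-\sigma^{1-\gamma}m^\gamma\ge\lambda(w^+)-m ,$$

which proves (13). Each $P_\sigma$ is monotone and $((A+1)/\beta+K)$-Lipschitz, so $R$ is too. Also $R(0)=0$, and $R$ is positively homogeneous. It remains to verify (8) for $d\ne0$.

At $w=0$, the choice $\sigma=\lambda(d)$ and the bound $\Lambda\ge\varphi$ give

$$D_dR(0)=-R(-d)\ge(K-1)\lambda(d)\ge(A+1)\lambda(d)=R(d).$$

Now let $w\neq0$, and put $\lambda_0=\lambda(w^+)$.

*Step 1: the minimizing scale.* As $\sigma\to\infty$, $P_\sigma(w)\to\infty$. If $\lambda_0>0$, then $P_\sigma(w)$ is non-increasing on $(0,\lambda_0]$ by (12). If $\lambda_0=0$, then it is negative for small $\sigma$ and tends to $0$ as $\sigma\downarrow0$. In both cases the infimum is attained at some positive $\sigma\ge\lambda_0$.

Fix this $\sigma$ and put $r_i=w_i^-/\sigma$. The right derivative of $P_\sigma(w)$ in $\sigma$ is non-negative, so (12) gives

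$$\operatorname{avg}_i\xi(r_i)\le\frac{2}{K(1-\gamma)}\le\frac{\beta(1-\gamma)}2. \tag{14}$$

It suffices to prove (8) for $P_\sigma$ at $w$.

*Step 2: the derivative.* Let $I=\{i:w_i\le0\}$, and write $(w+d)^+=w^++(d-d_I)+t$. Here $t_i=(d_i-w_i^-)^+$ on $I$, and $t_i=0$ elsewhere. Put

$$\lambda_1=\lambda(w^++d-d_I),\qquad\lambda_2=\lambda((w+d)^+),$$

$$X=\frac1s\sum_{i\in I}\Lambda'(r_i)d_i,\qquad Y=\frac1{\gamma s}\sum_{i\in I}\Lambda'(r_i)t_i,\qquad E=\frac1s\sum_{i:\,t_i>0}\xi(r_i).$$

For small $\tau>0$ we have $(w-\tau d)^+=w^+-\tau(d-d_I)$. Since $\lambda$ is concave and the maximum term is monotone,

$$D_dP_\sigma(w)\ge A(\lambda_1-\lambda_0)+KX. \tag{15}$$

*Step 3: the increase of the first two terms.* From $w$ to $w+d$, the first two terms of $P_\sigma$ increase by at most $(A+1)(\lambda_2-\lambda_0)$. By (9), (11) and $\lambda_0\le\sigma$,

$$\beta(\lambda_2-\lambda_1)\le Y+\lambda_2E\le Y+\sigma E+(\lambda_2-\lambda_0)E .$$

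Rearranging gives $(1-E/\beta)(\lambda_2-\lambda_0)\le\lambda_1-\lambda_0+(Y+\sigma E)/\beta$. By (14), $1-E/\beta\ge(1+\gamma)/2\ge\gamma(A+1)/A$. Since $A/(\beta\gamma)=K(1-\gamma)/2$, we obtain

$$(A+1)(\lambda_2-\lambda_0)\le\frac A\gamma(\lambda_1-\lambda_0)+\frac{K(1-\gamma)}2\,(Y+\sigma E). \tag{16}$$

*Step 4: the increase of the last term.* For $i\in I$, consider the decrease in $\sigma\Lambda(w_i^-/\sigma)$ when $w$ is replaced by $w+d$. If $t_i>0$, it equals $\sigma\Lambda(r_i)$. By (10) this is at most

$$\Lambda'(r_i)(d_i-t_i)/\gamma-(1-\gamma)\sigma\xi(r_i)/2 .$$

If $t_i=0$ and $d_i>0$, then $r_i>0$. Concavity and (10) bound the decrease by $d_i\Lambda(r_i)/r_i\le\Lambda'(r_i)d_i/\gamma$. So the last term of $P_\sigma$ increases by at most

$$K\Big(\frac X\gamma-Y-\frac{1-\gamma}2\,\sigma E\Big). \tag{17}$$

Adding (16) and (17) gives $P_\sigma(w+d)-P_\sigma(w)\le\big(A(\lambda_1-\lambda_0)+KX\big)/\gamma$. Together with (15), this proves (8). ∎

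Next we choose the hidden set. From now on, $\rho=n/L$, and $v|_O\in\mathbf R^{|O|}$ denotes the restriction of $v$ to $O$.

**Lemma 8.** *There are constants $\rho_0$ and $C_1$ with the following property. If $\rho\ge\rho_0$ and $\mathcal V\subset\mathbf R^n$ has at most $(e\rho)^{4L}$ elements, then some non-empty set $O$ with $|O|\le2n\rho^{\gamma-1}$ satisfies $M_\gamma(v|_O)\le C_1|v|/n$ for all $v\in\mathcal V$.*

*Proof.* Let $t=\frac{1-\gamma}2\ln\rho$, and choose $\rho_0$ so that $t\ge1$ and $\rho^\gamma\ge16$. Put each coordinate into $O$ independently with probability $\pi=\rho^{\gamma-1}=e^{-2t}$. As $n\pi=L\rho^\gamma\ge16$, Chebyshev's inequality gives $n\pi/2\le|O|\le2n\pi$ with probability at least $3/4$.

Fix $v\ne0$, scaled so that $|v|=n$, and let $z_i=(|v_i|/\rho)^\gamma$. Then $\sum_iz_i^{1/\gamma}=L$, and $\sum_iz_i\le n\rho^{-\gamma}$ by Jensen's inequality. The terms with $z_i>1$ sum to at most $L$. Let $X$ be the sum of the remaining terms over $O$.

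We have $e^{tz}-1\le2tz$ for $z\le1/t$, and at most $Lt^{1/\gamma}$ terms exceed $1/t$. Therefore

$$\ln\mathbf E\,e^{tX}\le\pi\sum_{i:\,z_i\le1}(e^{tz_i}-1)\le2tL+Le^{-t}t^{1/\gamma}=O(tL).$$

By Markov's inequality, there is a constant $C'$ with $\Pr[X>C'L]\le\frac14(e\rho)^{-4L}$. Hence some $O$ satisfies the size bounds and has $X\le C'L$ for all non-zero $v\in\mathcal V$. For this set,

$$M_\gamma(v|_O)^\gamma\le\rho^\gamma(C'+1)L/|O|\le2(C'+1).\qquad∎$$

**Lemma 9.** *There are constants $C_2,c_2>0$ with the following property. Let $\rho\ge\rho_0$ and $k\ge n$, and let $\mathcal Q\subset\mathbf Z_+^n$ contain $0$ and have at most $(e\rho)^L+2$ elements. Then there is a monotone $H:\mathbf Z_+^n\to\mathbf R_+$ satisfying (2) such that*

- *$2|z|\le H(z)\le2|z|+C_2n^2$ for all $z\in\mathcal Q$, and*
- *$H(y)\ge c_2k\rho^{1-\gamma}$ for some $y\in\mathbf Z_+^n$ with $|y|\le k$.*

*Proof.* Apply Lemma 8 to $\mathcal V=\mathcal Q-\mathcal Q$, and take $R$ from Lemma 7 with $s=|O|$. Put $a=\frac{1-\gamma}{1+\gamma}$ and $\theta=a/(2C_1(2K)^{1/\gamma})$. Then

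$$\theta n(2K)^{1/\gamma}M_\gamma(v|_O)\le a|v|/2\qquad\text{for }v\in\mathcal V. \tag{18}$$

Define

$$\psi(v)=\sum_{i=1}^n(v_i+a|v_i|)+\theta nR(v|_O),\qquad h(x)=\min_{z\in\mathcal Q}\big\{|z|+\psi(x-z)\big\}.$$

The two slopes of $t+a|t|$ have ratio $(1-a)/(1+a)=\gamma$. So $\psi$ and $h$ are $\gamma$-concave. They have Lipschitz constant $\ell=O(n)$ in the maximum norm.

*Values at the queries.* By (13) and (18), $\psi(v)\ge\sum_iv_i$ on $\mathcal V$. Since also $\psi(0)=0$, we get $h(z)=|z|$ for every $z\in\mathcal Q$.

*The hidden solution.* Let $m=\lfloor k/s\rfloor\ge k/(2s)$ and $y=m\mathbf 1_O$. For $z\in\mathcal Q\subset\mathcal V$ we have $(y-z)^-\le z$ and $|y-z|\ge|z|-|y|$. Thus (13) and (18) give

$$|z|+\psi(y-z)\ge\frac a2|z|+\theta n\,\lambda\big((y-z)^+|_O\big)\ge\theta n\Big[M_\gamma(z|_O)+\lambda\big((y-z)^+|_O\big)\Big].$$

If $z_i\le m/2$ for at least half of the coordinates in $O$, the second term in the bracket is at least $2^{-1/\beta}m/2$. Otherwise the first is at least $2^{-1/\gamma}m/2$. Hence $h(y)=\Omega(nk/s)=\Omega(k\rho^{1-\gamma})$.

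*Passing to the lattice.* Let $b=\ell/(1-\gamma)$, let $U$ be uniform on $[0,b]^n$, and put $\bar h(x)=\mathbf E\,h(x+U)$. Then $h\le\bar h\le h+\ell b$, and $\ell b=O(n^2)$. With $U'=U-U_i\chi_i$,

$$\partial_i\bar h(x)=b^{-1}\,\mathbf E\big[h(x+U'+b\chi_i)-h(x+U')\big].$$

This function is $(2\ell/b)$-Lipschitz. So $\bar h$ is continuously differentiable, and $\Delta_i\bar h(x)\ge\partial_i\bar h(x)-(1-\gamma)$. The quotients in (8) are non-negative, so Fatou's lemma gives $\langle\nabla\bar h(x),d\rangle\ge\gamma(\bar h(x+d)-\bar h(x))$.

Set $H(x)=|x|+\bar h(x)$. Then

$$\sum_id_i\Delta_iH(x)\ge\gamma|d|+\langle\nabla\bar h(x),d\rangle\ge\gamma\,\big(H(x+d)-H(x)\big),$$

and both listed properties follow from those of $h$. ∎

**Theorem 4.** *For every $\gamma\in(0,1)$ there is a constant $C$ such that the following holds for all $1\le L\le n$, $\delta\in(0,1)$ and $B=k\mathbf 1$.*

- *If $\delta k\ge Cn^2$, every deterministic algorithm for (1) that makes at most $(en/L)^L$ queries to a $\delta$-oracle has ratio at most $C(L/n)^{1-\gamma}$.*
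- *If $\delta k\ge Cn^{2/(1-\gamma)}$, the same bound holds even if the oracle is promised to be $\lfloor f\rfloor$, where $f(x)\ge1/\delta$ for all $x\ne0$.*

*Proof.* For $\rho<\rho_0$ the bound is trivial when $C$ is large, so assume $\rho\ge\rho_0$. All functions below are defined by formulas for $x\ne0$ and are set to $0$ at the origin. Lowering the value at the origin preserves monotonicity and (2), because every non-zero integer vector $d\ge0$ has $|d|\ge1$.

For the first claim, run the algorithm on the valid instance $k+2|x|$ with an exact oracle. Let $\mathcal Q$ consist of its queries, its output and $0$. Take $H$ from Lemma 9, and let $f=k+H$. For non-zero $z\in\mathcal Q$,

$$0\le f(z)-(k+2|z|)\le C_2n^2\le\delta k\le\delta f(z).$$

The answers therefore extend to a $\delta$-oracle for $f$, on which the algorithm returns the same point. That point has value at most $4k$, whereas $OPT\ge c_2k\rho^{1-\gamma}$.

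For the second claim, we add jumps that keep the queried values away from the next integer. Let $M=\lceil1/\delta\rceil$ and $D=\lfloor k/M\rfloor$, so that $D^{1-\gamma}\ge C_2n^2$ when $C$ is large. Define $J$ on $\mathbf Z_+$ by

$$J(0)=0,\qquad J(t+1)-J(t)=(D/r)^{1-\gamma},\quad\text{where }r=D-(t\bmod D).$$

The increments increase within each period of length $D$, and $\sum_{i\le r}i^{\gamma-1}\le r^\gamma/\gamma$. So the average increment over any stretch within one period is at most $1/\gamma$ times the first increment of that stretch. Each period begins with the smallest increment, so this holds for longer stretches as well. Thus $J(|x|)$ satisfies (2).

Put $P=2D+J(D)\le3D/\gamma$. If $|z|=jD+t$ with $0\le t<D$, then

$$jP\le2|z|+J(|z|)<(j+1)P-D^{1-\gamma}. \tag{19}$$

Run the algorithm on the truncation of the valid instance $M+(2|x|+J(|x|))/P$. Form $\mathcal Q$ and $H$ as before, and let

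$$f(x)=M+\big(H(x)+J(|x|)\big)/P .$$

By (19), both functions have integer part $M+\lfloor|z|/D\rfloor$ at every non-zero $z\in\mathcal Q$. The algorithm therefore returns the same point on $f$. Its value is at most $M+k/D+1\le4M$, while $OPT\ge H(y)/P\ge c_2\gamma M\rho^{1-\gamma}/3$. ∎

Taking $L$ to be a large constant in Theorem 4 and $L=1$ in Theorem 2 shows that, when $Cn^2/k\le\delta\le c\gamma^2/n^7$, the best deterministic ratio with polynomially many queries is $\Theta(n^{\gamma-1})$. Taking $L$ to be a small constant times $n$ shows that every constant ratio requires more than $e^L=2^{\Omega(n)}$ queries.
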